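\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\begin{document}

\title{Optimal Learning with Graph-based Contexts on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study on-line learning when contexts are the vertices of a known
weighted graph whose unknown labeling has cutsize at most $f$. For
label prediction, efficient algorithms that are optimal up to a
constant factor have been known for trees. We give one for all graphs.
Let $M(f)$ be the best mistake bound on the given $n$-vertex graph for
a learner that knows $f$ and has unlimited time. Our algorithm runs in
polynomial time, does not know $f$, and makes $O(M(f)+\log^3 n)$
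mistakes in expectation. Its bound is also within a constant factor of
the concave envelope of $M$, with no additive term, and we show that
bond percolation on the graph determines this envelope. The algorithm
predicts with regularized minimum cuts under random capacities. For
stochastic $K$-armed bandits with graph-based contexts, we determine
the minimax regret on every graph up to a factor of
$O(\sqrt{\log(nK)})$, again with an efficient algorithm. In both
problems, the standard bounds based on random spanning trees can be
larger by a polynomial factor.
\end{abstract}

\section{Introduction}

A service that knows the friendships among its users can use them to
guess what a new user wants. In {\em on-line label prediction}
\cite{HPW05}, this knowledge is a connected graph $G=(V,E)$ with $n$
vertices and positive edge weights $w_e$. An adversary presents
vertices one at a time, and the learner guesses each label $y(v)$
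before seeing it. The {\em cutsize} of $y$ is the total weight of the
edges that join different labels. Fakcharoenphol and
Prompak~\cite{FP23} study a bandit version, in which the label of a
vertex determines the reward distributions of $K$ arms.

Both problems are well understood on trees. Cesa-Bianchi, Gentile, and
Vitale~\cite{CGV09} predict any unweighted tree efficiently and
optimally up to a constant factor. A general graph is usually replaced
by a random spanning tree~\cite{CGV09,CGVZ13,HPVP21,FP23}, which can
lose a factor polynomial in $n$ (see Section~\ref{sect:related}). This
leaves two basic questions. How much does a given graph help a learner?
Can an efficient learner get all of this help?

Let $M(f)$ be the smallest number of mistakes that a deterministic
learner can guarantee on $G$ for binary labelings of cutsize at most
$f$. Randomization saves at most a factor of two. Let $\widehat M$ be
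the least concave function on $[0,\infty)$ with $\widehat M\geq M$.
Equivalently, $\widehat M(f)$ is the best value at $f$ of any valid
mistake bound of the form $a+b\cdot\mathrm{cutsize}$.

Our answer uses percolation. For a {\em rate} $\beta>0$, keep each edge
$e$ independently with probability $1-e^{-\beta w_e}$. Let
$\kappa(\beta)$ be the smallest size of a set $R\subseteq V$ such that
each vertex is connected to $R$ with probability at least $9/10$.
Define
\[
P(f)=\inf_{\beta>0}\ \{\beta f+\kappa(\beta)\}.
\]
For example, if $1\leq f\leq n$, then $P(f)$ has order $f\log(2n/f)$ on
a line and order $f$ on a square grid. We prove the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every connected
weighted graph and every $f>0$:
\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm, which is not given
$f$, makes at most $C\cdot P(f)$ mistakes in expectation on every
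labeling of cutsize at most $f$. The labeling need not be binary.
\item[(b)] We have $\widehat M(f)/C\leq P(f)\leq C\cdot\widehat M(f)$
and $P(f)\leq C\,(M(f)+\log^3 n)$.
\end{enumerate}
\end{theorem}

For bandits with noisy rewards we give a coarser answer, with a much
shorter proof. Let $\pi(f)$ be the largest number of parts in a
partition of $V$ whose crossing edges have total weight at most $f$.

\begin{theorem}\label{thm:bandit}
For every connected weighted graph, cutsize bound $f>0$, number of arms
$K\geq2$, and horizon $T\geq K\pi(f)$, an efficient algorithm that is
given $f$ and $T$ has pseudo-regret $O(\sqrt{KT\pi(f)\log(nK)})$. Every
algorithm has pseudo-regret $\Omega(\sqrt{KT\pi(f)})$ on some instance
on this graph with cutsize at most $f$.
\end{theorem}

The difficulty in Theorem~\ref{thm:main} is already visible on a line.
A natural learner follows the minimum cut consistent with the past. It
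may make no progress when there is a long sequence of tied cuts. We
break the ties in two ways at once, with random capacities and with a
strictly convex term that grows only slightly faster than the cut
itself. The convex term handles ties among up to $\exp(O(s^{3/4}))$
cuts of size $s$. Longer ties are so unlikely under random capacities
that we can take a union bound over their locations. The number of
locations is controlled by the optimal learner itself: if some learner
is good, then few small minimal cuts surround any vertex.

We do not know whether the term $\log^3n$ can be removed, or whether an
efficient algorithm can be optimal up to a constant for noisy rewards.
Our constants are very large, and the algorithm is not meant to be
practical.

Section~\ref{sect:prelim} contains definitions and the counting lemma.
Section~\ref{sect:algo} treats a special class of multigraphs, and
Section~\ref{sect:general} reduces all graphs to this class. Bandits
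are in Section~\ref{sect:bandit}. Earlier results, and the sources of
the ideas we use, are discussed in Section~\ref{sect:related}.

\section{Preliminaries}\label{sect:prelim}

\subsection{Settings}

As in~\cite{CGVZ13}, the labeling is fixed before the learner draws its
random bits, while the order of the vertices may be adaptive. The label
set has at most $n$ elements. A vertex whose label has been seen is
answered from memory, so there are at most $n$ mistakes. From now on
$n\geq3$ is an upper bound on the number of vertices, including one
vertex that we shall add. Running times are expected times.

The {\em Littlestone dimension} $\Ldim(\mathcal A)$ of a family of
vertex sets is the optimal deterministic mistake bound for learning
membership in an unknown $A\in\mathcal A$~\cite{Lit88}. For any integer
$d\leq\Ldim(\mathcal A)$, an adversary can force $d$ mistakes with $d$
queries. Following a random branch of this strategy shows that any
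randomized learner makes at least $d/2$ expected mistakes on some
member of $\mathcal A$.

We mostly use graphs with a {\em root} $r$ of known label $0$. A binary
labeling is then a set $A$ with $r\notin A$. We write $\delta A$ for
its cut, or $\delta_HA$ for its cut in the graph $H$. For
$1\leq\Lambda\leq\infty$, a rooted graph is {\em $\Lambda$-tame} if
\[
\Ldim\{A: r\notin A,\ w(\delta A)\leq\lambda\}\leq\lambda
\qquad\text{for all real }0\leq\lambda\leq\Lambda .
\]
Edges of a multigraph have weight one. In a tame graph every nonempty
$A$ has $w(\delta A)\geq1$, so the graph is connected. We write $H/S$
for the graph obtained by merging the set $S$ into the root. This
operation preserves tameness.

In a connected multigraph, a {\em bond} is a nonempty set $B\not\ni r$
such that both $B$ and its complement induce connected subgraphs. Its
{\em size} is $|\delta B|$. Every cut $\delta U$ has the following
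{\em standard decomposition}. For each component $U'$ of $H[U]$ and
each component $X$ of $H-U'$, the edges between $U'$ and $X$ form the
cut of a bond, and these cuts partition $\delta U$. If $r\notin U$,
then $U$ is the symmetric difference of these bonds.

\subsection{Two algorithmic tools}

The first tool is the fractional tree packing theorem of Nash-Williams
and Tutte (see~\cite[Chapter~51]{Sch03}).

\begin{lemma}\label{lem:trees}
If every cut of a weighted graph has weight at least $\lambda>0$, one
can sample in polynomial time a spanning tree that contains each edge
$e$ with probability at most $2w_e/\lambda$.
\end{lemma}

The second is Theorem~1 of Korhonen~\cite{Kor20}. It is stated there
for vertex separators. The version below follows by applying it to the
line graph with two added terminals.

\begin{lemma}[\cite{Kor20}]\label{lem:list}
The inclusion-minimal sets of at most $k$ edges that separate two given
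vertices can be listed so that, for every $N$, the first $N$ of them
are output in time polynomial in $N$ and the size of the graph.
\end{lemma}

\subsection{Counting cuts with a learner}

Let $H$ be a rooted multigraph, possibly disconnected. A set $B$ is
{\em $v$-minimal} in $H$ if $v\in B$, $r\notin B$, and no proper subset
of $\delta_HB$ separates $v$ from $r$. If $H$ is connected, these are
the bonds that contain $v$.

\begin{lemma}\label{lem:count}
Let $\mathcal A$ be a family of $v$-minimal sets with distinct cuts in
$H$, and let $\Ldim(\mathcal A)\leq d$. For $0<\alpha\leq1$,
\[
\sum_{B\in\mathcal A}e^{-\alpha|\delta_HB|}\leq(14/\alpha)^{2d}.
\]
\end{lemma}
\begin{proof}
Draw $B\in\mathcal A$ with probability proportional to its term. The
logarithm of the sum equals $\mathrm{Ent}(B)-\alpha\E|\delta_HB|$,
where $\mathrm{Ent}$ is entropy in nats. Let $\epsilon=(\alpha/8)^2$.
We reveal the membership of vertices in $B$ in steps. All probabilities
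are conditioned on what has been revealed.

If some vertex is in $B$ with probability in $(\epsilon,1-\epsilon)$,
we present it to an optimal learner for $\mathcal A$ and reveal it. If
the less likely answer has probability $p$, this step has entropy at
most $p\ln(e/\epsilon)$, and the learner errs with probability at least
$p$. These steps therefore contribute entropy at most
$d\ln(e/\epsilon)$ in total.

Otherwise, let $A^*$ be the set of vertices that are in $B$ with
probability at least $1-\epsilon$. If an edge of $\delta_HA^*$ has an
unrevealed endpoint, we reveal both its endpoints. This step has
entropy at most $2\epsilon\ln(e/\epsilon)\leq4\sqrt\epsilon=\alpha/2$,
and the edge is in $\delta_HB$ with probability at least $1/2$. No edge
is used twice, so these steps contribute at most
$\alpha\E|\delta_HB|$.

If neither step applies, then $\delta_HA^*\subseteq\delta_HB$. Since
$v\in A^*$ and $r\notin A^*$, minimality gives equality, and $B$ is
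determined. By the chain rule,
$\mathrm{Ent}(B)-\alpha\E|\delta_HB|\leq d\ln(e/\epsilon)\leq
2d\ln(14/\alpha)$.
\end{proof}

We say that a cut is {\em anchored} at an edge set $F$ if it is a
disjoint union of cuts of bonds, each of which meets $F$.

\begin{lemma}\label{lem:anchor}
Let $H$ be a $\Lambda$-tame multigraph and let $k\leq\Lambda$. Each
vertex is in at most $e^{7k}$ bonds of size at most $k$. At most
$3^{|F|}e^{8k}$ cuts with at most $k$ edges are anchored at $F$.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:count} with $\alpha=1$, since
$14^2e<e^7$. Hence the sum of $e^{-8|\delta B|}$ over the bonds of size
at most $k$ that cut a given edge is at most $2\sum_{j\geq1}e^{-j}<2$.
An anchored cut is described by choosing at most one such bond for each
edge of $F$. So the sum of $e^{-8|F'|}$ over the anchored cuts $F'$
with at most $k$ edges is at most $3^{|F|}$.
\end{proof}

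\section{An algorithm for tame multigraphs and its analysis}
\label{sect:algo}

Let $s_0=6\ln^2n$. This section proves the following.

\begin{theorem}\label{thm:core}
There is a polynomial-time learner that, on any $s_0$-tame multigraph
$H$ and any labeling $A$, makes $O(|\delta_HA|)$ mistakes with
probability at least $1-n^{-3}$.
\end{theorem}

For $0<x\leq1$, let $L(x)=\ln(e^2/x)$. Define $\psi$ on $[0,1]$ by
$\psi(0)=0$ and $\psi'(x)=L(x)^{-1/3}$. Then $0\leq\psi'\leq1$,
$\psi'(0)=0$, and
\[
\psi''(x)=\frac{1}{3xL(x)^{4/3}}
\]
is decreasing. Each edge gets an independent {\em capacity} $c_e$,
equal to $1$ with probability $q=e^{-240}$ and to $2$ otherwise. The
{\em energy} of a fractional labeling $z\in[0,1]^V$ is
\[
\En_c(z)=\sum_{e}\bigl(c_ex_e+\psi(x_e)\bigr),
\qquad\text{where }x_{uu'}=|z_u-z_{u'}|.
\]

The algorithm keeps the set $S$ consisting of the root and the vertices
on which it has erred. These vertices are {\em pinned} to their labels.
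Let $\Phi=\E_c\min_z\En_c(z)$, where $z$ respects the pins. When a
vertex $v\notin S$ arrives, let $\Phi_0$ and $\Phi_1$ be the same
quantity with $v$ also pinned to $0$ and to $1$, respectively. The
algorithm estimates both and predicts the label with the smaller
estimate.

Until the proof of Theorem~\ref{thm:core}, fix $S$, its labels, and
$v$. Let $z^0$ and $z^1$ be the minimizers with $v$ pinned to $0$ and
to $1$. They depend on $c$ and are unique by strict convexity. A
{\em region} is a bond of $H/S$ that contains $v$.

\subsection{Minimizers take few values}

\begin{lemma}\label{lem:few}
There is a constant $C_0$ such that the following holds with
probability at least $1/2$. On every region $Z$, each of $z^0$ and
$z^1$ takes at most $\exp(5C_0|\delta Z|^{3/4})$ distinct values.
\end{lemma}
\begin{proof}
We take $C_0$ sufficiently large in terms of $q$. Suppose that
$z\in\{z^0,z^1\}$ violates the claim on a region $Z$ of size $s$. There
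are at most $n$ values, so $s\leq\ln^{4/3}n$ and $6s\leq s_0$. Let
$\gamma=s^{-1/4}$. We shall find many nearly minimum cuts in $Z$ and
show that such a configuration is unlikely.

\medskip\noindent{\em Step 1: the flow.}
Truncating a real-valued labeling to $[0,1]$ increases no $x_e$, so the
constraints $0\leq z_u\leq1$ need no multipliers. The optimality
conditions give a flow $J$ that is conserved outside $S\cup\{v\}$. An
edge with $x_e>0$ carries $c_e+\psi'(x_e)\in[1,3]$ units from its
higher end to its lower end. Any other edge carries at most $c_e$
units.

All anchored cuts below are in the tame multigraph $H/(S\cup\{v\})$,
where the net flow across every cut is zero. Applying this to each
piece of the standard decomposition gives the following fact.
\begin{quote}
($*$) If $U$ avoids $S\cup\{v\}$ and the edges of $\delta U\setminus F$
all carry positive flow out of $U$, or all carry positive flow into
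$U$, then $\delta U$ is anchored at $F$.
\end{quote}

Let $\tau\in(0,1)$ not be a value of $z$. Let $U_\tau$ be the part of
$Z$ on the side of $\tau$ that does not contain $v$. Its cut consists
of edges of $\delta Z$ and of the edges inside $Z$ that cross the level
$\tau$. By conservation, the latter carry at most $3s$ units in total,
so there are at most $3s$ of them. Thus $\delta U_\tau$ has at most
$4s$ edges, and by ($*$) it is anchored at $\delta Z$. Integrating over
$\tau$ shows that $\sum x_e\leq3s$, where the sum is over the edges
inside $Z$.

\medskip\noindent{\em Step 2: a band.}
Let $\xi=\exp(-s^{3/4})$, so that $\psi'(\xi)\leq\gamma$. Mark $v$, the
endpoints in $Z$ of the edges of $\delta Z$, and the endpoints of the
edges inside $Z$ with $x_e>\xi$. At most $8s/\xi$ vertices are marked.
A {\em band} is the set of all vertices of $Z$ whose values lie in a
run of consecutive values of $z|_Z$, provided that it has no marked
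vertex. Every edge that touches a band lies inside $Z$ and satisfies
\begin{equation}\label{eq:flat}
|J_e|\leq c_e+\gamma .
\end{equation}
The flow that enters a band from above equals the flow that leaves it
below. This amount is positive and at most $3s$.

Some band has at least $\exp(4C_0s^{3/4})$ values. Among all bands,
choose a band $Y$ that maximizes $\ln t-C_0\gamma\varphi$, where $t$ is
its number of values and $\varphi$ is its flow. Let
$k=\lfloor\varphi\rfloor$ and $D=\gamma k$. Comparing $Y$ with the band
just mentioned gives
\begin{equation}\label{eq:t}
\ln t\geq C_0s^{3/4}+C_0D .
\end{equation}

Let $F_0$ be the set of edges that enter $Y$ from above. A
{\em section} is an edge set $F_0\triangle\delta X$ with
$X\subseteq Y$. The net flow through any section is $\varphi$. By
\eqref{eq:flat},
\begin{equation}\label{eq:min}
c(F)\geq\varphi-D\qquad\text{for every section $F$ with $|F|\leq k$.}
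\end{equation}
Let $X_i$ consist of the vertices with the $i$ highest values in $Y$,
and let $F_i=F_0\triangle\delta X_i$. Every edge of $F_i$ carries at
least its capacity downward, so $c(F_i)\leq\varphi$ and $|F_i|\leq k$.
The indices $i$ for which $F_i$ contains a given edge form an interval.

By ($*$), the $t$ distinct cuts $\delta X_i=F_i\triangle F_0$ are
anchored at $F_0$. Lemma~\ref{lem:anchor} gives
$t\leq3^ke^{16k}\leq e^{18k}$. Together with \eqref{eq:t} and
$k\leq3s$, this implies
\begin{equation}\label{eq:large}
k\geq C_0s^{3/4}/18,\qquad D\geq C_0\sqrt s/18,\qquad
\gamma\leq54/C_0 .
\end{equation}
For $i<j$, the band $X_j\setminus X_i$ has $j-i$ values and flow
$\varphi-J(F_i\cap F_j)$, where $J(\cdot)$ denotes total downward flow.
By the choice of $Y$,
\begin{equation}\label{eq:overlap}
|F_i\cap F_j|\leq J(F_i\cap F_j)\leq
\frac1{C_0\gamma}\ln\frac t{j-i}.
\end{equation}

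We call $(Y,F_0,k)$ the {\em location}. It is determined by $Z$, $k$,
and the two sets $U_\tau$ for levels just above and just below $Y$. By
Lemma~\ref{lem:anchor}, it belongs to a list of at most
\[
e^{7s}\cdot3s\cdot(3^se^{32s})^2\leq e^{80s}
\]
locations, and this list does not depend on $c$. We keep in the list
only the locations with $|F_0|\leq k\leq3s$ that satisfy
\eqref{eq:large}.

\medskip\noindent{\em Step 3: layers.}
Let $b=\lceil e^{C_0D/10}\rceil$, $m=2sb$, and $h=\lfloor t/m\rfloor$.
By \eqref{eq:t} and \eqref{eq:large}, we have $m\leq t$ and
$t/h\leq2m\leq e^{C_0D/4}$. Call $F_h,F_{2h},\ldots,F_{mh}$ the
{\em layers}. An edge of a layer is {\em private} if it is in no other
layer. By \eqref{eq:overlap}, consecutive layers share at most $k/4$
units of flow. So the private edges of a layer carry at least $k/2$
units, and there are at least $k/6$ of them.

Divide the layers into $2s$ blocks of $b$ consecutive layers, and
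consider the $s$ odd-numbered blocks. Layers from different odd blocks
have indices at least $bh\geq t/(4s)$ apart. Call an $s$-tuple of
sections {\em admissible} if each member has at most $k$ edges, of
which at most $D$ lie in other members. By \eqref{eq:overlap}, choosing
one layer from each odd block always gives an admissible tuple, because
$2\ln(4s)/(C_0\gamma)\leq D$.

We now fix $s$ and a location, and bound the probability that they
arise in this way. There are two cases.

\medskip\noindent{\em Step 4: the first case.}
Suppose that at least $s$ layers each have at least $k/12$ private
edges of capacity $1$. There are at most $e^{18k}$ candidates for each
layer, and at most $2^k$ choices of a subset of it. The subsets of
private edges are disjoint. So this case has probability at most
\[
\bigl(e^{18k}\,2^k\,q^{k/12}\bigr)^s\leq e^{-sk}\leq e^{-sD}.
\]

\medskip\noindent{\em Step 5: the second case.}
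Otherwise, each block has at least $b-s\geq b/2$ layers with at least
$k/12$ private edges of capacity $2$. Let $\mathcal B$ be the set of
capacity vectors that lead to the fixed location and to this case. We
may assume that it is nonempty. For any capacity vector $c$, let $W(c)$
be the minimum total capacity of an admissible tuple. The function $W$
depends only on $s$ and the location.

Draw $c$ at random. Put each edge in a set $Q$ independently with
probability $\gamma$, and obtain $c'$ from $c$ by redrawing the
capacities in $Q$. Then $Q$ is independent of $c'$. Take an optimal
tuple for $c'$, and let $N$ be the number of its edges that are in $Q$.
We have $W(c)\leq W(c')+sD+N$. Given $c'$, the variable $N$ is binomial
with mean at most $\gamma sk=sD$. By the Chernoff bound,
\begin{equation}\label{eq:stable}
\Pr[W(c)-W(c')\geq5sD]\leq e^{-sD}.
\end{equation}

Now fix $c\in\mathcal B$. Say that a layer {\em drops} if at least
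$10D$ of its private edges change from capacity $2$ to capacity $1$.
Consider a layer with at least $k/12$ private edges of capacity $2$. By
\eqref{eq:large}, these edges contain $\lceil10D\rceil\leq11D$ disjoint
groups of at least $1/(264\gamma)$ edges. Each group contains a changed
edge with probability at least $1-e^{-q/264}\geq q/300$. So the layer
drops with probability at least $(q/300)^{11D}$, independently of the
other layers. For large $C_0$ we have $(b/2)(q/300)^{11D}\geq\ln(4s)$.
Hence, with probability at least $3/4$, every odd block has a layer
that drops.

Choose the first such layer in each odd block. This choice does not
depend on what happens to the edges with $c_e=1$. Their expected total
increase over the chosen layers is at most $sD$, so it is at most $4sD$
with conditional probability at least $3/4$. Therefore, with
probability at least $1/2$,
\[
W(c')\leq s\varphi-10sD+4sD\leq W(c)-5sD,
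\]
where the last inequality is \eqref{eq:min}. Comparing with
\eqref{eq:stable}, we get $\Pr[\mathcal B]\leq2e^{-sD}$.

Finally we sum over both cases, both minimizers, all locations, and all
$s$. By \eqref{eq:large}, the failure probability is at most
$\sum_{s\geq1}6e^{80s}e^{-C_0s/18}\leq1/2$.
\end{proof}

\subsection{Analysis of the mistake bound}

The next lemma shows that one of the two labels of $v$ is always
noticeably expensive.

\begin{lemma}\label{lem:gain}
There is a universal constant $\Delta>0$ such that
$\Phi_0+\Phi_1\geq2\Phi+\Delta$.
\end{lemma}
\begin{proof}
The average of $z^0$ and $z^1$ respects the pins on $S$. Thus
$\Phi_0+\Phi_1-2\Phi$ is at least the expectation of
\[
\Xi=\En_c(z^0)+\En_c(z^1)-2\En_c\bigl((z^0+z^1)/2\bigr).
\]
Every edge contributes a nonnegative amount to $\Xi$, by convexity. It
suffices to show that $\Xi=\Omega(1)$ on the event of
Lemma~\ref{lem:few}.

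Let $g=z^1-2z^0$. Then $g_v=1$ and $g\leq0$ on $S$. For
$\tau\in(0,1)$, delete from $H/S$ the component of $v$ in the subgraph
induced by $\{g>\tau\}$. Let $Z_\tau$ consist of all vertices, deleted
or not, that are outside the resulting component of the root. The sets
$Z_\tau$ are nested regions. Every edge $uu'\in\delta Z_\tau$, written
with $u\in Z_\tau$, satisfies $g_u>\tau\geq g_{u'}$. Call this edge
{\em descending} if $z^1_u\geq z^1_{u'}$.

At least a quarter of the edges of $\delta Z_\tau$ are descending. To
see this, add a small $\epsilon>0$ to $z^1$ on $Z_\tau$ and truncate at
$1$. This respects the pins and does not increase the energy of any
edge inside $Z_\tau$. The energy of a descending edge increases by at
most $3\epsilon$, and that of any other edge of $\delta Z_\tau$
decreases by at least $\epsilon$. The claim follows since $z^1$ is
optimal.

Consider a descending edge $e=uu'$. Let $a=z^1_u-z^1_{u'}\geq0$,
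$a'=z^0_u-z^0_{u'}$, and $d_e=g_u-g_{u'}=a-2a'>0$. Then
$a-a'=(a+d_e)/2$, and $x=\max(a,|a'|)$ lies between $d_e/3$ and
$a+d_e$. The function $\psi(|\cdot|)$ is strongly convex on $[-x,x]$
with parameter $\psi''(x)$. So $e$ contributes to $\Xi$ at least
\[
\frac{\psi''(x)(a-a')^2}{4}=\frac{(a+d_e)^2}{48\,xL(x)^{4/3}}
\geq\frac{d_e}{48\,L(d_e/3)^{4/3}} .
\]
The levels $\tau$ with $e\in\delta Z_\tau$ have measure at most $d_e$.
Hence
\begin{equation}\label{eq:integral}
\Xi\geq\int_0^1\sum_{\text{descending }e\in\delta Z_\tau}
\frac{1}{48\,L(d_e/3)^{4/3}}\,d\tau .
\end{equation}

For each size $s$ that occurs, consider the largest of the sets
$Z_\tau$ with $|\delta Z_\tau|=s$. By Lemma~\ref{lem:few}, $g$ takes at
most $N_s=\exp(10C_0s^{3/4})$ values on it. Discard the levels that are
below one of these values by at most $1/(4s^2N_s)$. In total we discard
measure at most $\sum_s1/(4s^2)<1/2$. If $\tau$ remains and
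$|\delta Z_\tau|=s$, then every edge of $\delta Z_\tau$ has
$d_e\geq1/(4s^2N_s)$, and so $L(d_e/3)^{4/3}=O(s)$. At least $s/4$ of
these edges are descending. The integrand in \eqref{eq:integral} is
therefore $\Omega(1)$ at every remaining level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
For fixed $c$, the minimum energy lies in $[0,3|E(H)|]$ and can be
approximated in polynomial time by convex programming. By averaging
over polynomially many fresh samples of $c$, we estimate $\Phi_0$ and
$\Phi_1$ within $\Delta/8$, with failure probability at most $n^{-5}$.
At most $n^2$ pairs $(S,v)$ are ever considered.

Suppose that all estimates are accurate. On a mistake,
Lemma~\ref{lem:gain} shows that the new value of $\Phi$ is at least
$\max(\Phi_0,\Phi_1)-\Delta/4\geq\Phi+\Delta/4$. Initially $\Phi=0$.
The indicator of $A$ always respects the pins, so
$\Phi\leq3|\delta_HA|$. Thus there are at most $12|\delta_HA|/\Delta$
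mistakes.
\end{proof}

\section{General graphs}\label{sect:general}

\subsection{Tameness and percolation}

Let $\Gamma$ be a rooted graph with weights $w$. Let copies of each
edge $e$ arrive according to an independent Poisson process of rate
$w_e$, and let $\Pi_t$ be the multigraph of the arrivals up to time
$t$. Its components are those of percolation at rate $t$. The next
lemma says that, around a fixed vertex, sampling at a constant rate
does not make minimal cuts too small.

\begin{lemma}\label{lem:sample}
There is a universal constant $t_0\geq8$ with the following property.
Let $\Gamma$ be $\Lambda$-tame, let $1\leq\lambda\leq\Lambda/2$, and
let $v\neq r$. Let $H^\circ$ be any fixed multigraph on the same
vertices, and let $H_t=H^\circ\cup\Pi_t$. With probability at least
$1-e^{-10\lambda}$, there is no set $B$ such that
\[
\lambda\leq w(\delta B)\leq2\lambda,\qquad
|\delta_{H_{t_0}}B|\leq2\lambda,\qquad
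B\text{ is $v$-minimal in $H_t$ for all }t\geq t_0 .
\]
\end{lemma}
\begin{proof}
Let $t_j=2^jt_0$ and $\eta_j=2^{-j/4}/30$, so that
$\sum_{j\geq0}\eta_j\leq1/4$. Let
$b_j=\frac34\prod_{i\geq j}(1-\eta_i)\in[\frac12,\frac34]$. Suppose
that $B$ is such a set, and let $N_j$ be the number of edges of
$\Pi_{t_j}$ that it cuts. The ratio $N_j/(t_j\lambda)$ is at most $1/4$
for $j=0$, and almost surely it has a limit of at least $1$. For the
last $j$ at which this ratio is below $b_j$,
\[
N_j<(1-\eta_j)N_{j+1}/2\qquad\text{and}\qquad N_{j+1}\geq t_j\lambda .
\]
Also, the cut $F$ of $B$ in $H_{t_{j+1}}$ has at most
$N_{j+1}+2\lambda\leq2N_{j+1}$ edges.

Condition on $\Pi_{t_{j+1}}$. Each of its edges is in $\Pi_{t_j}$
independently with probability $1/2$. For a given such cut $F$, the
Chernoff bound shows that the first displayed inequality has
probability at most
\[
e^{-\eta_j^2N_{j+1}/4}\leq
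e^{-\eta_j^2t_j\lambda/8}\,e^{-\eta_j^2|F|/16}.
\]
For each possible $F$, choose one $v$-minimal set with cut $F$ and
weight at most $2\lambda$. These sets have Littlestone dimension at
most $2\lambda$. By Lemma~\ref{lem:count}, the total probability is at
most
\[
\sum_{j\geq0}(224/\eta_j^2)^{2\lambda}\,e^{-\eta_j^2t_j\lambda/8}.
\]
Since $\eta_j^2t_j=t_02^{j/2}/900$, this is at most $e^{-10\lambda}$
when $t_0$ is large.
\end{proof}

It follows that tameness and connectivity under percolation are
equivalent, up to a constant factor in the weights.

\begin{lemma}\label{lem:equiv}
(i) If $\Gamma$ is $\infty$-tame, then at rate $t_0$ each vertex is
connected to $r$ with probability at least $9/10$. (ii) If at rate $1$
each vertex is connected to $r$ with probability at least $9/10$, then
tripling the weights makes $\Gamma$ $\infty$-tame.
\end{lemma}
\begin{proof}
(i) Suppose that $v$ is not connected to $r$ in $\Pi_{t_0}$. Scan all
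arrivals in order of time, and accept each edge unless it would create
a path of accepted edges from $v$ to $r$. Eventually there are two
components. Let $B$ be the component of $v$. The cut of $B$ in $\Pi_t$
consists of the edges rejected by time $t$, and restoring any one of
them connects $v$ to $r$. So $B$ is $v$-minimal at all times, and its
cut is empty at time $t_0$. Since $w(\delta B)\geq1$,
Lemma~\ref{lem:sample} bounds the probability by
$\sum_{i\geq0}e^{-10\cdot2^i}<1/10$.

(ii) Generate a random labeling $\sigma$ as follows. Percolate at rate
$1$, give label $0$ to the component of the root, and give an
independent fair bit to each other component. Consider the learner that
predicts the more likely value of $\sigma(v)$, given that $\sigma$ is
correct on the set $S$ of past mistakes. The probability that $\sigma$
is correct on $S$ is then at most $2^{-|S|}$.

Let the true labeling be $A$, with $w(\delta A)=\lambda$. With
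probability $e^{-\lambda}$, no edge of $\delta A$ is kept. Given this,
the configuration is distributed as an ordinary sample from which
$\delta A$ has been deleted. The expected number of deleted edges is at
most $\lambda$. So the number $N$ of non-root components that meet $S$
has expectation at most $|S|/10+\lambda$. These components all get the
right label with probability $2^{-N}$. By Jensen's inequality,
$2^{-|S|}\geq e^{-\lambda}2^{-|S|/10-\lambda}$, which gives
$|S|\leq3\lambda$.
\end{proof}

\subsection{Reduction from weighted graphs to multigraphs}

Let $\Lambda_0=10\ln^3n$. We sample a multigraph and then repair the
few bonds that came out too small.

\begin{lemma}\label{lem:round}
There is a randomized polynomial-time learner that, on any
$\Lambda_0$-tame weighted graph $\Gamma$ and any labeling $A$, makes at
most $O(w(\delta A))+1/n$ mistakes in expectation.
\end{lemma}
\begin{proof}
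Truncate all weights at $\Lambda_0+1$. This preserves
$\Lambda_0$-tameness. Let $H'$ be the union of $\Pi_{t_0}$ and an
independent spanning tree from Lemma~\ref{lem:trees} with $\lambda=1$.
A bond of $H'$ remains a bond when edges are added. So
Lemma~\ref{lem:sample} applies to the bonds of $H'$, with the tree as
$H^\circ$. Call a bond $B$ of $H'$ {\em deficient} if its size is at
most $s_0$ and is less than its weight $w(\delta B)$.

Let $\mathcal G$ be the event that every deficient bond has weight at
most $\ln n$. By Lemma~\ref{lem:sample}, summed over all $v$ and over
$\lambda=2^i\ln n$, a deficient bond with weight in
$[\ln n,\Lambda_0/2]$ exists with probability at most $2n^{-9}$. For
larger weights, note that at most $n^{s_0}$ sets cut at most $s_0$ tree
edges. A Poisson variable with mean at least $4\Lambda_0$ is at most
$s_0$ with probability at most $e^{s_0-2\Lambda_0}$. Hence $\mathcal G$
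fails with probability at most
$2n^{-9}+n^{s_0}e^{s_0-2\Lambda_0}\leq n^{-7}$.

For each $v$, use Lemma~\ref{lem:list} to list the bonds of size at
most $\ln n$ that contain $v$, stopping after $n^7$ outputs. On
$\mathcal G$, all these bonds have weight at most $\ln n$. Then by
Lemma~\ref{lem:count} the lists are complete, and they include every
deficient bond. Obtain $H$ by replacing each edge $e$ of $H'$ with
$m_e$ parallel copies. Here $m_e$ is the maximum of
$\lceil w(\delta B)\rceil$ over the listed deficient bonds of weight at
most $\ln n$ that cut $e$, and $m_e=1$ if there are none.

On $\mathcal G$, every bond of $H$ of size at most $s_0$ satisfies
$w(\delta B)\leq|\delta_HB|$. Cut weight is subadditive under symmetric
difference. So, by the standard decomposition, the same inequality
holds for every set with at most $s_0$ cut edges in $H$. Since
$s_0\leq\Lambda_0$, the multigraph $H$ is $s_0$-tame.

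It remains to bound the cuts of $H$. For a tree edge $e$, apply
Lemma~\ref{lem:sample} at its two endpoints to get
\[
\E\,m_e\leq1+\sum_{\lambda=1,2,4,\ldots}4\lambda e^{-10\lambda}\leq2 .
\]
By the Mecke formula for Poisson processes, the expected total
multiplicity of the sampled copies of an edge $e$ equals $t_0w_e$ times
the expected multiplicity of one extra copy added to $H'$. Including
this copy in $H^\circ$ gives the same bound of $2$. Therefore
$\E|\delta_HA|\leq2(2+t_0)\,w(\delta A)$ for every set $A$.

We run the learner of Theorem~\ref{thm:core} on $H$. The failure events
contribute at most $n(n^{-3}+n^{-7})\leq1/n$ mistakes in expectation.
\end{proof}

Note that this lemma assumes tameness only up to weight $\Lambda_0$,
but its conclusion holds for labelings of any cutsize.

\subsection{The algorithm}\label{sect:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First fix a rate $\beta$. Start with $R=\emptyset$. By sampling,
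estimate within $0.1$ the probability that each vertex is connected to
$R$. If some estimate is below $0.6$, add that vertex to $R$ and
repeat. With polynomially many samples, the chance of any inaccurate
estimate is at most $1/n$, which costs at most one mistake in
expectation. We assume that all estimates are accurate.

Each added vertex is disconnected from the earlier ones with
probability at least $0.3$. So the expected number of components that
meet $R$ is at least $0.3|R|$. Comparing with a set that attains
$\kappa(\beta)$, this expectation is at most $\kappa(\beta)+0.1|R|$.
Hence $|R|\leq5\kappa(\beta)$.

Multiply the weights of $G$ by $\beta$, and join a new root to each
vertex of $R$ by an edge of weight $1$. At rate $1$, every vertex is
now connected to the root with probability at least $(1-1/e)/2>0.3$. At
rate $7$, this probability is at least $1-0.7^7>0.9$. By
Lemma~\ref{lem:equiv}(ii), multiplying all weights by $21$ gives an
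$\infty$-tame graph $\Gamma$.

For each label $a$, run the learner of Lemma~\ref{lem:round} on
$\Gamma$ to learn the set $y^{-1}(a)$. Predict any label whose learner
says $1$, or an arbitrary label if there is none. Every mistake is a
mistake of some binary learner. The cuts of the sets $y^{-1}(a)$ in
$\Gamma$ have total weight at most $21(2\beta f+|R|)$. So we make
$O(\beta f+|R|)$ mistakes in expectation.

To choose $\beta$, try all powers of two from $1/(2w(E))$ to
$2\ln(10n)/\min_ew_e$. We may assume that $f\leq w(E)$. The function
$\kappa$ is nonincreasing and equals $1$ at the largest of these rates.
So one of them has $\beta f+\kappa(\beta)=O(P(f))$. For each value of
$|R|$, keep only the smallest rate that produced it, and give its
learner initial weight $2^{-|R|}$. Combine these learners by Weighted
Majority~\cite{LW94}: follow the label with the most weight, and halve
the weights of the learners that err. Each mistake of the combination
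reduces the total weight by at least a quarter. Thus, if one of the
learners makes $N$ mistakes using the set $R$, the combination makes
$O(N+|R|)$ mistakes.
\end{proof}

\subsection{Optimality}

Write $\beta G$ for the graph $G$ with its weights multiplied by
$\beta$. The adversary can superimpose independent games, which gives
the following lemma.

\begin{lemma}\label{lem:roots}
Let $N\geq M(f)$, $\Lambda\geq1$, and $\beta=(N+\Lambda)/f$. There is a
nonempty set $R$ with $|R|\leq N$ such that $\beta G/R$ is
$\Lambda$-tame.
\end{lemma}
\begin{proof}
Suppose not, and consider any deterministic learner. We maintain the
set $R$ of queried vertices, on all of which the learner has erred, and
a consistent binary labeling $y$ of cutsize at most $|R|/\beta$. We
start with one mistake and a constant labeling.

While $|R|\leq N$, there is $\lambda\leq\Lambda$ such that the sets
$A\subseteq V\setminus R$ with $\beta w(\delta A)\leq\lambda$ have
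Littlestone dimension at least $d=\lfloor\lambda\rfloor+1$. The
labelings obtained by flipping $y$ on these sets have the same
dimension, and they agree with the past. So we can force $d$ more
mistakes on $d$ new vertices, while the cutsize grows by at most
$\lambda/\beta$.

At the end there are more than $N\geq M(f)$ mistakes, and the cutsize
is at most $(N+\Lambda)/\beta=f$. This contradicts the definition of
$M(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Part (a) gives $M=O(P)$. As $P$ is concave, $\widehat M=O(P)$.

Conversely, suppose that $M(\lambda)\leq a+b\lambda$ for all
$\lambda\geq0$. Apply Lemma~\ref{lem:roots} with $N=a+bf$ and
$\Lambda=2N$, so that $\beta=3N/f$. For $\lambda>\Lambda$ we have
$M(\lambda/\beta)\leq\lambda/2+\lambda/3$. Hence $\beta G/R$ is
$\infty$-tame. By Lemma~\ref{lem:equiv}(i), $\kappa(t_0\beta)\leq N$,
and so $P(f)\leq(3t_0+1)N$. Taking the infimum over $a$ and $b$ gives
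$P(f)=O(\widehat M(f))$.

Finally, apply Lemma~\ref{lem:roots} with $N=M(f)$ and
$\Lambda=\Lambda_0$. The learner of Lemma~\ref{lem:round} shows that,
in $\beta G/R$, the sets of cut weight at most $\lambda$ have
Littlestone dimension $O(\lambda)$ for every $\lambda\geq1$. For
$\lambda<1$ this dimension is $0$. So $C'\beta G/R$ is $\infty$-tame
for a universal constant $C'$. By Lemma~\ref{lem:equiv}(i),
\[
P(f)\leq C't_0\beta f+|R|=O(M(f)+\Lambda_0).\qedhere
\]
\end{proof}

\section{Bandits on general graphs}\label{sect:bandit}

In the model of~\cite{FP23}, each of $T$ rounds presents a vertex. The
learner plays one of $K$ arms and receives an independent reward in
$[0,1]$, whose distribution depends only on the arm and on the label of
the vertex. Labels are never shown. Pseudo-regret is measured against
playing a best arm at every vertex.

\subsection{Noisy rewards}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
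Let $\pi=\pi(f)$. For the lower bound, take a partition with $\pi$
parts and crossing weight at most $f$. Give each part its own label and
an independent hard $K$-armed instance. Present one vertex of each part
$\lfloor T/\pi\rfloor\geq K$ times. By the lower bound
of~\cite{ACFS02}, each part contributes $\Omega(\sqrt{KT/\pi})$.

For the upper bound, let $\lambda=f/\pi$. Start with the single part
$V$, and split a part whenever its induced subgraph has a cut of weight
at most $\lambda$. After $\pi$ splits we would have $\pi+1$ parts with
crossing weight at most $f$. So the process stops with at most $\pi$
parts. In each part, sample a tree by Lemma~\ref{lem:trees}. In
expectation, $y$ cuts at most $2f/\lambda=2\pi$ tree edges. List each
tree in depth-first order, which at most doubles the number of label
changes~\cite{HLP08}, and concatenate the lists. The resulting line has
at most $5\pi$ label changes in expectation.

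Define a prior on maps from vertices to arms by a Markov chain along
this line. The first arm is uniform, and at each step the arm is
redrawn uniformly with probability $1/n$. A map with $j$ changes has
prior probability $p\geq e^{-1}(nK)^{-j-1}$. Against this map,
{\tt Exp4}~\cite{ACFS02} with importance-weighted losses and learning
rate $\eta$ has expected regret at most $\ln(1/p)/\eta+\eta KT/2$. We
apply this to a map that assigns a best arm to each label, average over
the line, and take $\eta=\sqrt{\pi\ln(nK)/(KT)}$. The weights of
{\tt Exp4} factorize along the line, so each round takes $O(nK)$
operations by the forward--backward recursion.
\end{proof}

\subsection{When rewards have no noise}

Suppose that $2\leq K\leq n$, that labels are arms, and that an arm
pays $1$ if it is the label of the vertex and $0$ otherwise. Given $f$,
choose the rate in Section~\ref{sect:final} that minimizes
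$\beta f+|R|$, and run its $K$ binary learners. If some learner says
$1$, play its arm. Otherwise play a uniformly random arm. Report the
reward to the learner of the arm played.

A lost round of the first kind reveals a mistake of a binary learner. A
round of the second kind reveals one with probability $1/K$. The
learners change their state only on revealed mistakes, so the expected
regret is $O(K\cdot P(f))$ for every horizon. Every algorithm has
regret at least $M(f)/2$ when $T\geq M(f)$. For a fixed number of arms,
this is optimal in the sense of Theorem~\ref{thm:main}(b).

\section{Related work}\label{sect:related}

\subsection{Comparison to other graph prediction algorithms}

For unweighted graphs, Herbster, Lever, and Pontil~\cite{HLP08} and
Fakcharoenphol and Kijsirikul~\cite{FK08} give $O(f\log n)$ mistakes.
This ignores the connectivity of the graph. Herbster~\cite{Her08}
proves a bound of order $\min_\rho\{\rho f+\mathcal N(\rho)\}$, where
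$\mathcal N(\rho)$ is a covering number in the resistance metric. Our
quantity $P(f)$ has the same form, with percolation in place of
resistance. The resistance bound has order $\sqrt n$ on a line with one
cut edge. Herbster and Lever~\cite{HL09} use $p$-seminorms to obtain a
logarithmic dependence on the diameter, at the price of a quadratic
dependence on the cutsize. Our convex term is in the same spirit.

The closest results are those of Cesa-Bianchi {\em et
al}~\cite{CGV09} and of Herbster, Pasteris, and Ghosh~\cite{HPG15}.
Both are optimal on trees. The latter uses the minimum cuts of the
whole graph and gives per-cluster bounds on general graphs. To our
knowledge, no earlier efficient algorithm was shown to be within a
constant factor of the optimum on general graphs, even with a
polylogarithmic additive term.

Cesa-Bianchi, Gentile, Vitale, and Zappella~\cite{CGVZ13} give upper
and lower bounds, matching up to logarithmic factors under mild
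conditions, for a different parameter: the expected cutsize of a random
spanning tree. This is $\Psi=\sum_ew_e\rho_e$, where the sum is over
cut edges and $\rho_e$ is effective resistance. It can be much larger
than $M(f)$. Take two paths with $m\geq2$ vertices each and edge weight
$m$, and join corresponding vertices by rungs of weight $1$. For $f=m$,
the only nontrivial cut within the budget separates the two paths. So
$M(f)=\pi(f)=2$, and a rate of order $(\log m)/m$ shows that
$P(f)=O(\log m)$. On the other hand, a tent-shaped potential of height
$1$ and width $\Theta(\sqrt m)$ on one path has electrical energy
$O(\sqrt m)$. Every rung therefore has resistance $\Omega(1/\sqrt m)$,
and $\Psi=\Omega(\sqrt m)$.

\subsection{Comparison to other bandit algorithms on graphs}

Fakcharoenphol and Prompak~\cite{FP23} obtain pseudo-regret
$\tilde O(T^{2/3}(Kf)^{1/3})$ on trees, with $\Psi$ in place of $f$ on
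general graphs. Herbster, Pasteris, Vitale, and Pontil~\cite{HPVP21}
obtain $\tilde O(\sqrt{KT\Psi})$, even for adversarial losses, and
their algorithms are much faster than ours. Thus an efficient
square-root bound on a line was already known. What is new in
Theorem~\ref{thm:bandit} is the choice of the line, which makes the
bound tight for the given graph and cutsize. In the example above, it
removes a factor of order $n^{1/4}$.

\subsection{Other related works}

Blum, Lafferty, Rwebangira, and Reddy~\cite{BLRR04} introduced minimum
cuts with random capacities for semi-supervised learning. Kalai and
Vempala~\cite{KV05} developed random perturbations for on-line
optimization.

The use of cut counting to analyze edge sampling goes back to
Karger~\cite{Kar99}, whose global guarantee needs a logarithmic
sampling rate. Lemma~\ref{lem:sample} is a local statement at a
constant rate. It is a form of the Peierls argument, for which Easo,
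Severo, and Tassion~\cite{EST24} prove a converse.
Lemma~\ref{lem:equiv} relates these notions to the Littlestone
dimension. Revealing variables until the remaining ones are nearly
determined, as in Lemma~\ref{lem:count}, is related to the construction
of good sets in stable graphs by Malliaris and Shelah~\cite{MS14}.

\begin{thebibliography}{99}

\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, R.~E. Schapire.
The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32 (2002).

\bibitem{BLRR04} A.~Blum, J.~Lafferty, M.~R. Rwebangira, R.~Reddy.
Semi-supervised learning using randomized mincuts. ICML 2004.

\bibitem{CGV09} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale. Fast and
optimal prediction on a labeled tree. COLT 2009.

\bibitem{CGVZ13} N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, G.~Zappella.
Random spanning trees and the prediction of weighted graphs. JMLR 14
(2013).

\bibitem{EST24} P.~Easo, F.~Severo, V.~Tassion. Counting minimal
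cutsets and $p_c<1$. Preprint, 2024.

\bibitem{FK08} J.~Fakcharoenphol, B.~Kijsirikul. Low congestion online
routing and an improved mistake bound for online prediction of graph
labeling. arXiv:0809.2075, 2008.

\bibitem{FP23} J.~Fakcharoenphol, C.~Prompak. Stochastic contextual
bandits with graph-based contexts. arXiv:2305.01470, 2023.

\bibitem{Her08} M.~Herbster. Exploiting cluster-structure to predict
the labeling of a graph. ALT 2008.

\bibitem{HL09} M.~Herbster, G.~Lever. Predicting the labelling of a
graph via minimum $p$-seminorm interpolation. COLT 2009.

\bibitem{HLP08} M.~Herbster, G.~Lever, M.~Pontil. Online prediction on
large diameter graphs. NIPS 2008.

\bibitem{HPG15} M.~Herbster, S.~Pasteris, S.~Ghosh. Online prediction
at the limit of zero temperature. NIPS 2015.

\bibitem{HPVP21} M.~Herbster, S.~Pasteris, F.~Vitale, M.~Pontil. A gang
of adversarial bandits. NeurIPS 2021.

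\bibitem{HPW05} M.~Herbster, M.~Pontil, L.~Wainer. Online learning over
graphs. ICML 2005.

\bibitem{KV05} A.~Kalai, S.~Vempala. Efficient algorithms for online
decision problems. J. Comput. Syst. Sci. 71 (2005).

\bibitem{Kar99} D.~R. Karger. Random sampling in cut, flow, and network
design problems. Math. Oper. Res. 24 (1999).

\bibitem{Kor20} T.~Korhonen. Listing small minimal separators of a
graph. arXiv:2012.09153, 2020.

\bibitem{Lit88} N.~Littlestone. Learning quickly when irrelevant
attributes abound: a new linear-threshold algorithm. Machine Learning 2
(1988).

\bibitem{LW94} N.~Littlestone, M.~K. Warmuth. The weighted majority
algorithm. Inf. Comput. 108 (1994).

\bibitem{MS14} M.~Malliaris, S.~Shelah. Regularity lemmas for stable
graphs. Trans. Amer. Math. Soc. 366 (2014).

\bibitem{Sch03} A.~Schrijver. Combinatorial Optimization: Polyhedra and
Efficiency. Springer, 2003.

\end{thebibliography}

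\end{document}
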